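# Distributed SVM learning for switching networks: acceleration and linear speedup without logarithmic loss

Claude

*Autonomous unpublished manuscript*

This paper studies the training of a support vector machine (SVM) by $M$ agents, each holding at most $n$ samples, over a switching network with mixing time $\tau$. Wang, Lin and Qin obtained the rate $O(\ln T/T)$ when every agent uses one sample and sends one vector in each of $T$ rounds. With the same resources we obtain the rate $O\big((\tau^2+\min\{n,T\}/M)/T^2\big)$. We show that no randomized algorithm improves it by more than a constant factor on the class of Lipschitz convex losses with proximal access. We also extend the algorithm to the SVM with an unregularized bias, which is not strongly convex.

*Keywords:* support vector machine, switching network, distributed optimization, variance reduction, lower bound

*Classification:* 68W15, 90C25, 93A14

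## 1. INTRODUCTION

When training data are spread over a network without a central unit, learning a classifier takes time for two reasons. The agents must process their samples, and information must travel over links that keep changing. A sharp convergence rate should account for both.

Wang, Lin and Qin [19] reduced the kernel SVM to a finite-dimensional problem by random features and solved it by a distributed stochastic sub-gradient method. Suppose that the losses are $G$-Lipschitz, the regularization parameter is $\lambda$, and the network is $B$-connected with weights at least $a_{\min}$. Their Theorem 4.5 then bounds the error in the average objective by a quantity of order
$$\frac{G^2}{\lambda}\cdot\frac{M^3B}{a_{\min}}\cdot\frac{\ln T}{T}.$$
The logarithm was removed in [24], and for the last iterate on fixed graphs in [22]. The best result known to us for nonsmooth problems on switching networks is that of Kovalev et al. [10], extended to stochastic sub-gradients in [7]. In our notation it reads
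$$O\Big(\frac{G^2}{\lambda}\Big(\frac{\tau^2}{T^2}+\frac1T\Big)\Big),\qquad \tau=O(M^2B/a_{\min}),$$
and it is optimal for black-box sub-gradient methods. Its second term is no better than the rate of a single agent.

For the hinge loss, a proximal step costs the same as a sub-gradient. With a central unit, proximal steps allow smoothing, parallel mini-batches and variance reduction [2, 20, 21]. The decentralized methods known to us keep only part of this gain. The sample bounds in [8, 14] do not decrease with $M$. The bounds in [9, 12, 18], which concern smooth losses, do benefit from more agents but lose logarithmic factors in communication.

The difficulty is that $\tau$ rounds of averaging reduce the agents' disagreement only by a constant factor, while a linear speedup requires the noise variance to fall by the factor $M$. The usual remedy is to average for logarithmically many mixing times per iteration. Applied to a centralized method, it leads to (1) below with $\tau$ multiplied by a logarithm. We avoid this loss. Our contributions are the following.

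- **Convergence rate.** Using four averaging windows per iteration, we obtain the error
$$O\Big(\frac{G^2}{\lambda}\cdot\frac{\tau^2+\min\{n,T\}/M}{T^2}\Big)\tag{1}$$
with an absolute constant (Theorem 4.4). Thus the term $1/T$ of [7, 10] becomes $1/(MT)$ during the first pass over the data and $n/(MT^2)$ afterwards. Each agent filters its noise before communicating, and a second momentum cancels the correlation that the filter creates (Lemma 4.2).
- **Optimality.** The rate (1) is optimal in $M,n,\tau,T$ simultaneously for Lipschitz convex losses, even among randomized algorithms with unlimited messages (Theorem 5.1).
- **Unregularized bias.** The theorem in [19] requires the objective to be modified so that it is strongly convex in the bias. We remove this requirement at the cost of polylogarithmically many extra passes and mixing times (Theorem 5.3).

Section 2 states the problem, and Section 3 constructs the local gradient estimates. Section 4 gives the algorithm and its analysis. Section 5 proves the lower bound and treats the bias. Section 6 concludes.

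## 2. PRELIMINARIES AND SVM FORMULATION

Agent $i\in\{1,\dots,M\}$ holds $n_i\le n$ convex, $G$-Lipschitz losses $g_{ij}:\mathbf R^D\to\mathbf R$. The problem is
$$\min_{\gamma\in\Omega}F(\gamma)=\frac\lambda2\|\gamma\|^2+\frac1M\sum_{i=1}^M\frac1{n_i}\sum_{j=1}^{n_i}g_{ij}(\gamma),\qquad \Omega=\{\|\gamma\|\le R\},\tag{2}$$
with optimal value $F^*$. For the SVM,
$$g_{ij}(\gamma)=\max\{0,\,1-c_{ij}-\langle\varphi_{ij},\gamma\rangle\},\tag{3}$$
where $\varphi_{ij}$ is the label times the augmented feature vector, $\|\varphi_{ij}\|\le G$, and $c_{ij}$ is a constant. Then $MF$ is the objective (22) of [19], made strongly convex as in Remark 4.1 there.

The optimality condition for the minimizer $\gamma^*$, tested at $0$, gives $\lambda\|\gamma^*\|^2\le G\|\gamma^*\|$. When solving (2) we therefore assume $R\le G/\lambda$.

The network is a fixed sequence of directed graphs with weight matrices $A(t)$. An off-diagonal entry $[A(t)]_{ii'}$ is positive only if $i'$ can send to $i$ in round $t$. In one round an agent evaluates at most one loss at one point and sends at most one vector.

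**Assumption 2.1.** Every $A(t)$ is doubly stochastic, and there is an integer $\tau\ge1$ such that
$$\big\|A(t+\tau-1)\cdots A(t)-\tfrac1M\mathbf 1\mathbf 1^\top\big\|_2\le\tfrac12\quad\text{for all }t.$$

The network assumption of [19] is the hypothesis of the next lemma.

**Lemma 2.2** (Nedić et al. [15]). Let the $A(t)$ be doubly stochastic, with positive diagonals and all positive entries at least $a_{\min}$. Let the union of any $B$ consecutive graphs be strongly connected. Then $B$ averaging steps multiply the sum of squared deviations from the mean by at most $1-a_{\min}/(2M^2)$.

Hence the networks of [19] satisfy Assumption 2.1 with $\tau=B\lceil3M^2/a_{\min}\rceil$.

For $\mathbf u=(u_1,\dots,u_M)$ write
$$\bar u=\frac1M\sum_iu_i,\qquad \mathbf u^\perp=(u_i-\bar u)_i,\qquad\|\mathbf u\|^2=\frac1M\sum_i\|u_i\|^2 .$$
Fix an integer $b\ge\tau$, and let $\operatorname{Mix}(\mathbf u)$ be the result of $b$ consecutive rounds of $\mathbf u\leftarrow A(t)\mathbf u$. This operation preserves $\bar u$ and multiplies $\|\mathbf u^\perp\|$ by at most $1/2$. Finally, put
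$$\alpha=M^{-1/2},\qquad\varrho=1-\alpha,\qquad\omega=\frac1{4Mb}.$$

## 3. SMOOTHED DISTRIBUTED SVM LEARNING

Section 3.1 replaces (2) by a smooth unconstrained problem, and Section 3.2 estimates its local gradients.

### 3.1. Smoothing of the losses and the constraint

We use the standard smoothing [17]. For $L\ge2\lambda$ and $j\ge1$, let
$$\tilde g_{ij}(x)=\min_u\Big\{g_{ij}(u)+\frac L2\|u-x\|^2\Big\}.$$
This function is convex and satisfies $g_{ij}-G^2/(2L)\le\tilde g_{ij}\le g_{ij}$. Its gradient is $L$-Lipschitz, has norm at most $G$, and is given by one proximal step. For (3),
$$\nabla\tilde g_{ij}(x)=-\min\{1,\,Lg_{ij}(x)/\|\varphi_{ij}\|^2\}\,\varphi_{ij}.$$

Let $\tilde g_{i0}(x)=\frac\lambda2\|x\|^2+\frac L4\operatorname{dist}^2(x,\Omega)$, whose gradient is also $L$-Lipschitz. With the weights $\mu_{i0}=1/M$ and $\mu_{ij}=1/(Mn_i)$ for $j\ge1$, define
$$\tilde F=\sum_i\sum_{j\ge0}\mu_{ij}\tilde g_{ij},\qquad \tilde F^*=\min_{\mathbf R^D}\tilde F .$$
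The function $\tilde F$ is $\lambda$-strongly convex and has a $2L$-Lipschitz gradient.

**Proposition 3.1.** We have $\tilde F\le F$ on $\Omega$, and $F(P_\Omega x)\le\tilde F(x)+\frac{3G^2}{2L}$ for all $x$. In particular, $F^*-\frac{3G^2}{2L}\le\tilde F^*\le F^*$.

*Proof.* The first claim follows from $\tilde g_{ij}\le g_{ij}$. Let $r=\operatorname{dist}(x,\Omega)$. Since $\|P_\Omega x\|\le\|x\|$,
$$F(P_\Omega x)\le F(x)+Gr\le\tilde F(x)+\frac{G^2}{2L}+Gr-\frac L4r^2\le\tilde F(x)+\frac{3G^2}{2L}.\qquad\square$$

### 3.2. Local gradient estimation

Consider iterations $k=0,\dots,K-1$; all sums over $k$ have this range. In iteration $k$, agent $i$ draws a list $I_{i,k}$ of $b$ independent uniform indices from $\{1,\dots,n_i\}$. Let $\mathcal F_k$ be generated by the draws before iteration $k$. The query points $\mathbf y_k$ are $\mathcal F_k$-measurable, with $y_{i,0}\in\Omega$ and $\mathbf y_{-1}=\mathbf y_0$.

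The agent keeps a table $\Theta_{ij}$, initially zero, and computes
$$\begin{aligned}
\sigma_{i,k}&=\frac1{n_i}\sum_{j=1}^{n_i}\Theta_{ij}+\frac1b\sum_{j\in I_{i,k}}\big(\nabla\tilde g_{ij}(y_{i,k})-\Theta_{ij}\big),\\
\delta_{i,k}&=\frac1b\sum_{j\in I_{i,k}}\big(\nabla\tilde g_{ij}(y_{i,k})-\nabla\tilde g_{ij}(y_{i,k-1})\big),\\
m_{i,0}&=\sigma_{i,0},\qquad m_{i,k}=\varrho(m_{i,k-1}+\delta_{i,k})+\alpha\sigma_{i,k}\quad(k\ge1),\\
v_{i,k}&=m_{i,k}+\nabla\tilde g_{i0}(y_{i,k}).
\end{aligned}\tag{4}$$
It then sets $\Theta_{ij}\leftarrow\nabla\tilde g_{ij}(y_{i,k})$ for $j\in I_{i,k}$. This takes $2b$ evaluations. For (3), the table holds one scalar per sample.

The table comes from SAGA [6] and the recursion from STORM [5]. For nonconvex problems, the two were combined in [11], and the recursion was used on networks in [23].

Define the errors and their innovations by
$$e_{i,k}=m_{i,k}-\frac1{n_i}\sum_{j\ge1}\nabla\tilde g_{ij}(y_{i,k}),\qquad \boldsymbol\zeta_k=\mathbf e_k-\varrho\mathbf e_{k-1},\qquad \mathbf e_{-1}=\mathbf v_{-1}=0 .$$
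Let $\Gamma_k=(\nabla\tilde g_{ij}(y_{i,k}))_{i,\,j\ge0}$, with the norm $\|\Gamma\|^2=\sum\mu_{ij}\|\Gamma_{ij}\|^2$. Its moving average is $\Psi_k=(1-\omega)\Psi_{k-1}+\omega\Gamma_k$, where $\Psi_{-1}=\Gamma_0$. Put
$$\mathcal A=\sum_k\mathbb E\|\Gamma_k-\Gamma_{k-1}\|^2,\qquad\mathcal B=\sum_k\mathbb E\|\Gamma_k-\Psi_{k-1}\|^2,\qquad\mathcal H=G^2+\mathcal A+\omega\mathcal B,$$
$$\mathcal Z=\sum_k\mathbb E\|\boldsymbol\zeta_k\|^2,\qquad\mathcal V=\sum_k\mathbb E\|\mathbf v_k-\mathbf v_{k-1}\|^2 .$$

**Proposition 3.2.** Given $\mathcal F_k$, the vectors $\zeta_{1,k},\dots,\zeta_{M,k}$ are independent and centered. If $n\le Mb^2$ or $K\le Mb$, then $\mathcal Z\le112\,\mathcal H$ and $\mathcal V\le672\,\mathcal H$.

*Proof.* Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. By (4), $\zeta_{i,0}=\sigma_{i,0}-\mathbb E_0\sigma_{i,0}$, and for $k\ge1$,
$$\zeta_{i,k}=\varrho(\delta_{i,k}-\mathbb E_k\delta_{i,k})+\alpha(\sigma_{i,k}-\mathbb E_k\sigma_{i,k}).$$
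This proves the first claim. Let $\Theta_k$ be the table after iteration $k$. Since $2\alpha^2/b=8\omega$,
$$\mathcal Z\le G^2+2\mathcal A+8\omega\mathcal S,\qquad\mathcal S=\sum_k\sum_{i,\,j\ge1}\mu_{ij}\,\mathbb E\|\Gamma_{k,ij}-\Theta_{k-1,ij}\|^2 .\tag{5}$$
We claim that
$$\omega\mathcal S\le4G^2+14\,\omega\mathcal B.\tag{6}$$
If $K\le Mb$, this follows from $\mathcal S\le4KG^2$.

Suppose that $n\le Mb^2$. Fix $i$ and $j\ge1$ and omit these indices. Given $\mathcal F_k$, the table entry is refreshed with probability
$$\pi=1-(1-1/n_i)^b\ge\frac b{n_i+b}\ge\omega .$$
Let $d_k=\Gamma_k-\Psi_{k-1}$ and $U_k=\mathbb E\|\Theta_k-\Psi_k\|^2$, so that $U_{-1}\le G^2$. The difference $\Theta_k-\Psi_k$ equals $(1-\omega)d_k$ after a refresh, and $\Theta_{k-1}-\Psi_{k-1}-\omega d_k$ otherwise. Hence
$$\begin{aligned}U_k&\le\pi\,\mathbb E\|d_k\|^2+(1-\pi)\Big[\Big(1+\frac\pi2\Big)U_{k-1}+\Big(1+\frac2\pi\Big)\omega^2\,\mathbb E\|d_k\|^2\Big]\\&\le\Big(1-\frac\pi2\Big)U_{k-1}+3\pi\,\mathbb E\|d_k\|^2 .\end{aligned}$$
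Summation gives $\sum_kU_{k-1}\le2G^2/\omega+6\sum_k\mathbb E\|d_k\|^2$. Also $\mathbb E\|\Gamma_k-\Theta_{k-1}\|^2\le2\mathbb E\|d_k\|^2+2U_{k-1}$. Summing with the weights $\mu_{ij}$ proves (6), and then (5) gives
$$\mathcal Z\le33G^2+2\mathcal A+112\,\omega\mathcal B.$$

Next, $\|v_{i,0}\|\le G+\lambda R\le2G$. For $k\ge1$, the vector $\mathbf v_k-\mathbf v_{k-1}$ is the sum of $\boldsymbol\zeta_k$, of $-\alpha\mathbf e_{k-1}$, and of the increment of the exact local gradients. That increment has squared norm at most $2\|\Gamma_k-\Gamma_{k-1}\|^2$. Since the innovations are orthogonal, $\sum_k\mathbb E\|\mathbf e_k\|^2\le\mathcal Z/(1-\varrho^2)\le\mathcal Z/\alpha$. Therefore $\mathcal V\le4G^2+6\mathcal A+6\mathcal Z\le672\,\mathcal H$. $\square$

## 4. DISTRIBUTED TWO-MOMENTUM SVM ALGORITHM

The algorithm runs in stages with decreasing smoothing, as in [3]. The variable $\mathbf z$ tracks the average gradient estimate [16], and the pull towards $\mathbf w$ is a form of the negative momentum of [2]. There are two momenta, $\mathbf p$ and $\mathbf q$. Several momenta were used for damping in [13]. Here $\mathbf q$ decays at exactly the rate of the filter in (4), which produces the cancellation in Lemma 4.2.

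**Algorithm 1.** The inputs are $T,b,M,\lambda$. Set $\mathbf x=0$ and $S=\max\{0,\lfloor\log_2(T/b)\rfloor-17\}$. For $s=1,\dots,S$, perform the following stage.

1. Set $L=4^s\lambda$, $h=2^{-14}/L$, $\theta=2^{-s-7}$ and $K=2^{s+12}$.
2. Repeat $\mathbf x\leftarrow\operatorname{Mix}(\mathbf x)$ a total of $2s+4$ times.
3. Set $\mathbf y_0=\mathbf y_{-1}=\mathbf w_{-1}=\mathbf x$ and $\mathbf v_{-1}=\mathbf z_{-1}=\mathbf p_{-1}=\mathbf q_{-1}=0$. Clear the tables.
4. For $k=0,\dots,K-1$, compute $\mathbf v_k$ by (4), and then
$$\begin{aligned}
\mathbf z_k&=\operatorname{Mix}(\mathbf z_{k-1}+\mathbf v_k-\mathbf v_{k-1}),\\
\mathbf p_k&=\operatorname{Mix}(\mathbf p_{k-1}+\mathbf z_k),\qquad \mathbf q_k=\operatorname{Mix}(\varrho\mathbf q_{k-1}+\mathbf z_k),\\
\mathbf w_k&=(1-\omega)\mathbf w_{k-1}+\omega\mathbf y_k,\\
\mathbf y_{k+1}&=\operatorname{Mix}\big(\theta\mathbf x+\omega\mathbf w_k+(1-\theta-\omega)\mathbf y_k-h(\mathbf p_k+\varrho\mathbf q_k+2\mathbf z_k)\big).
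\end{aligned}$$
5. Set $x_i\leftarrow P_\Omega\big(\frac1K\sum_ky_{i,k}\big)$ for every $i$.

After stage $S$, apply $\mathbf x\leftarrow A(t)\mathbf x$ until $T$ rounds have passed. Output $\gamma_i(T)=x_i$.

Stage $s$ takes $(6K+2s+4)b\le7Kb$ rounds. If $S\ge1$, all stages together take at most $2^{S+16}b\le T/2$ rounds. The parameters satisfy
$$\theta^2=h\lambda,\qquad\theta K=32,\qquad\theta^2K\le1,\qquad\theta+\omega\le\tfrac12 .$$

We first fix a stage, condition on its input, and let $\mathbf x$ denote the value after Step 2. Write $Y_k=\|\mathbf y_k^\perp\|^2$ and $\mathcal Y=\sum_k\mathbb EY_k$. All inputs lie in $\Omega$, so Step 2 ensures that $x_i\in\Omega$ and
$$Y_{-1}=Y_0\le4^{-2s-4}\frac{G^2}{\lambda^2}=\frac{G^2}{256L^2}.\tag{7}$$
The first result bounds the total disagreement in a stage.

**Theorem 4.1.** Under Assumption 2.1, $\mathcal Y\le\dfrac{G^2}{8L^2}+32h^2\mathcal V$.

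*Proof.* For a sequence $\mathbf u$, let $[\mathbf u]=(\sum_k\mathbb E\|\mathbf u_k^\perp\|^2)^{1/2}$. Minkowski's inequality gives $[\mathbf z]\le\frac12([\mathbf z]+\sqrt{\mathcal V})$, so $[\mathbf z]\le\sqrt{\mathcal V}$. In the same way, $[\mathbf p]\le[\mathbf z]$ and $[\mathbf q]\le[\mathbf z]$.

Summing $\|\mathbf w_k^\perp\|^2\le(1-\omega)\|\mathbf w_{k-1}^\perp\|^2+\omega Y_k$ gives $\omega[\mathbf w]^2\le Y_0+\omega\mathcal Y$. Hence $\omega[\mathbf w]\le\sqrt{Y_0}+\omega\sqrt{\mathcal Y}$. The update of $\mathbf y$ now yields
$$\sqrt{\mathcal Y}\le\sqrt{Y_0}+\tfrac12\big(\theta\sqrt{KY_0}+\sqrt{Y_0}+\sqrt{\mathcal Y}+4h\sqrt{\mathcal V}\big).$$
Thus $\sqrt{\mathcal Y}\le4\sqrt{Y_0}+4h\sqrt{\mathcal V}$. Square this and use (7). $\square$

We turn to the network means. Let $\nabla_k=\sum_{i,\,j\ge0}\mu_{ij}\nabla\tilde g_{ij}(y_{i,k})$, which is $\mathcal F_k$-measurable. Since Mix preserves means,
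$$\bar z_k=\bar v_k=\nabla_k+\bar e_k,\qquad\bar p_k=\bar p_{k-1}+\bar v_k,\qquad\bar q_k=\varrho\bar q_{k-1}+\bar v_k .$$
For every $k\ge0$ we also have
$$\bar y_k=\theta\bar x+\omega\bar w_{k-1}+(1-\theta-\omega)\bar y_{k-1}-hu_k,\qquad u_k=\bar p_k+\bar q_k-2(\bar v_k-\bar v_{k-1}).\tag{8}$$

The errors $\bar e_k$ stay correlated for about $\sqrt M$ iterations. The next lemma shows that, in the sum of the two momenta, they cost no more than uncorrelated noise.

**Lemma 4.2.** For every fixed vector $c$,
$$\sum_k\mathbb E\langle\nabla_k,c-u_k\rangle\le\tfrac12\|c\|^2+\tfrac54\mathcal Z+2\mathcal V .$$

*Proof.* Put $\xi_k=\bar\zeta_k/\alpha$, so that $\bar e_k=\varrho\bar e_{k-1}+\alpha\xi_k$ and $\mathbb E_k\xi_k=0$. Conditional independence of the agents and $M\alpha^2=1$ give
$$\sum_k\mathbb E\|\xi_k\|^2=\mathcal Z,\qquad\sum_k\mathbb E\|\bar e_k\|^2\le\frac{\alpha^2\mathcal Z}{1-\varrho^2}\le\alpha\mathcal Z .\tag{9}$$
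Shift the two momenta in opposite directions:
$$P_k=\bar p_k+\frac\varrho\alpha\bar e_k-c,\qquad Q_k=\bar q_k-\frac\varrho\alpha\bar e_k .$$
Then $P_{-1}=-c$ and $Q_{-1}=0$, and substitution gives
$$P_k=P_{k-1}+\nabla_k+\xi_k,\qquad Q_k=Q_k'+(\alpha-\varrho)\xi_k,$$
where $Q'_k=\varrho Q_{k-1}+\nabla_k+\varrho\bar e_{k-1}$ is $\mathcal F_k$-measurable. The first recursion implies
$$\mathbb E\langle\nabla_k,P_k\rangle=\tfrac12\mathbb E\big(\|P_k\|^2-\|P_{k-1}\|^2+\|\nabla_k\|^2-\|\xi_k\|^2\big).$$
For the second, Young's inequality and $1-\varrho/2-\alpha=\varrho/2$ give
$$\begin{aligned}\langle\nabla_k,Q'_k\rangle&=\|Q'_k\|^2-\varrho\langle Q_{k-1},Q'_k\rangle-\varrho\langle\bar e_{k-1},Q'_k\rangle\\&\ge\frac\varrho2\big(\|Q'_k\|^2-\|Q_{k-1}\|^2\big)-\frac{\|\bar e_{k-1}\|^2}{4\alpha}.\end{aligned}$$
Moreover, $\mathbb E\langle\nabla_k,Q_k\rangle=\mathbb E\langle\nabla_k,Q'_k\rangle$. Since $|\alpha-\varrho|\le1$, we have $\mathbb E\|Q'_k\|^2\ge\mathbb E\|Q_k\|^2-\mathbb E\|\xi_k\|^2$. Summing over $k$ and using (9),
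$$\sum_k\mathbb E\langle\nabla_k,P_k+Q_k\rangle\ge-\tfrac12\|c\|^2+\tfrac12\sum_k\mathbb E\|\nabla_k\|^2-\tfrac54\mathcal Z .$$
Finally, $c-u_k=-(P_k+Q_k)+2(\bar v_k-\bar v_{k-1})$, and
$$2\langle\nabla_k,\bar v_k-\bar v_{k-1}\rangle\le\tfrac12\|\nabla_k\|^2+2\|\mathbf v_k-\mathbf v_{k-1}\|^2.$$
The claim follows. $\square$

**Lemma 4.3.** Let $\Delta=\tilde F(\bar x)-\tilde F^*$. If $n\le Mb^2$ or $K\le Mb$, then
$$\frac1{KM}\sum_k\sum_i\mathbb E\tilde F(y_{i,k})-\tilde F^*\le\frac1{32}\Big(3\Delta+\frac{G^2}L\Big).$$

*Proof.* A convex function $f$ with $L$-Lipschitz gradient satisfies
$$\frac1{2L}\|\nabla f(u)-\nabla f(y)\|^2\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\frac L2\|u-y\|^2 .$$
Take $f=\tilde g_{ij}$ and $y=y_{i,k}$. Use the lower bound at a point $u$ and the upper bound at $\bar y_k$, and sum with the weights $\mu_{ij}$. With $\Gamma(u)=(\nabla\tilde g_{ij}(u))_{ij}$, this gives
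$$\tilde F(\bar y_k)\le\tilde F(u)+\langle\nabla_k,\bar y_k-u\rangle+LY_k-\frac1{2L}\|\Gamma(u)-\Gamma_k\|^2 .\tag{10}$$
Since $\|\Gamma(\bar y_l)-\Gamma_l\|^2\le2L^2Y_l$, the choice $u=\bar y_l$ yields
$$\tilde F(\bar y_k)\le\tilde F(\bar y_l)+LY_l+\langle\nabla_k,\bar y_k-\bar y_l\rangle+LY_k-\frac1{4L}\|\Gamma_l-\Gamma_k\|^2 .\tag{11}$$

Let $\kappa_{k,-1}=(1-\omega)^k$ and $\kappa_{kl}=\omega(1-\omega)^{k-1-l}$ for $0\le l<k$. These weights sum to one over $l$, and
$$\bar w_{k-1}=\sum_l\kappa_{kl}\bar y_l,\qquad\Psi_{k-1}=\sum_l\kappa_{kl}\Gamma_l .$$
Let $x^*$ minimize $\tilde F$. For each $k$, form the convex combination of

- (10) at $u=x^*$, with weight $\theta$;
- (11) at $l=k-1$, with weight $1-\theta-\omega$;
- (11) at each $l=-1,\dots,k-1$, with weight $\omega\kappa_{kl}$.

By (8), the inner products add up to $h\langle\nabla_k,c-u_k\rangle$, where $c=\theta(\bar x-x^*)/h$. By Jensen's inequality, the subtracted squares add up to at least
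$$\frac1{8L}\big(\|\Gamma_k-\Gamma_{k-1}\|^2+\omega\|\Gamma_k-\Psi_{k-1}\|^2\big).$$

Take expectations and sum over $k$. Put $\Delta_l=\mathbb E[\tilde F(\bar y_l)-\tilde F^*+LY_l]\ge0$. Each index $l\ge0$ receives total weight at most $1-\theta$, and $l=-1$ receives at most $2$. Thus
$$\sum_k\Delta_k-L\mathcal Y\le(1-\theta)\sum_k\Delta_k+2\Delta_{-1}+L\mathcal Y+h\sum_k\mathbb E\langle\nabla_k,c-u_k\rangle-\frac{\mathcal A+\omega\mathcal B}{8L}.$$
Here $\Delta_{-1}\le\Delta+L\mathcal Y$. Strong convexity gives $\frac h2\|c\|^2=\frac\lambda2\|\bar x-x^*\|^2\le\Delta$. By Lemma 4.2,
$$\theta\sum_k\Delta_k+\frac{\mathcal H-G^2}{8L}\le3\Delta+h\big(\tfrac54\mathcal Z+2\mathcal V\big)+4L\mathcal Y .$$
By Proposition 3.2 and Theorem 4.1, the right side is at most
$$3\Delta+\frac{G^2}{2L}+\big(1484\cdot2^{-14}+86016\cdot2^{-28}\big)\frac{\mathcal H}L\le3\Delta+\frac{G^2}{2L}+\frac{\mathcal H}{8L}.$$
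Hence $\theta\sum_k\Delta_k\le3\Delta+G^2/L$. Since $\nabla\tilde F$ is $2L$-Lipschitz, $\frac1M\sum_i\tilde F(y_{i,k})\le\tilde F(\bar y_k)+LY_k$. Division by $\theta K=32$ completes the proof. $\square$

We can now prove the main result.

**Theorem 4.4.** Let Assumption 2.1 hold, and let $b\ge\max\{\tau,\sqrt{\min\{n,T\}/M}\}$ be an integer. For every $T\ge1$, Algorithm 1 satisfies
$$\frac1M\sum_i\mathbb EF(\gamma_i(T))-F^*\le C\,\frac{G^2b^2}{\lambda T^2},$$
where $C\le2^{39}$ is an absolute constant. If $T\ge2\tau\log_2M$, the same bound holds for $\mathbb EF(\gamma_i(T))-F^*$ at every agent $i$. The least admissible $b$ satisfies $b^2\le2(\tau^2+\min\{n,T\}/M)$, which gives the rate (1).

*Proof.* If $n>Mb^2$, then $T\le Mb^2$, and so $K\le T/b\le Mb$ in every stage. Lemma 4.3 therefore always applies.

Let $\mathcal E_s$ be the expectation of $\frac1M\sum_iF(x_i)-F^*$ after stage $s$. Proposition 3.1 and convexity give $\mathbb E\Delta\le\mathcal E_{s-1}+3G^2/(2L)$. Applying them again to Step 5,
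$$\mathcal E_s\le\frac1{32}\Big(3\,\mathbb E\Delta+\frac{G^2}L\Big)+\frac{3G^2}{2L}\le\frac{\mathcal E_{s-1}}8+\frac{2G^2}{4^s\lambda}.$$
Since $\mathcal E_0=F(0)-F^*\le G^2/(2\lambda)$, induction gives $\mathcal E_s\le4^{1-s}G^2/\lambda$. As $2^S\ge2^{-18}T/b$,
$$\mathcal E_S\le2^{38}\frac{G^2b^2}{\lambda T^2}.$$
The final averaging does not increase $\sum_iF(x_i)$, because $F$ is convex and $A(t)$ is doubly stochastic. This proves the first claim.

The final averaging lasts at least $T/2$ rounds, so
$$\|\gamma_i(T)-\bar\gamma(T)\|\le\sqrt M\,2^{-\lfloor T/(2\tau)\rfloor}G/\lambda .$$
For $T\ge2\tau\log_2M$, this is at most $2^{1-T/(4\tau)}G/\lambda\le37G\tau^2/(\lambda T^2)$. The function $F$ is $2G$-Lipschitz on $\Omega$, and $\mathbb EF(\bar\gamma(T))-F^*\le\mathcal E_S$. The second claim follows. $\square$

**Remark 4.5.** The choice $b=\lceil\sqrt{T/M}\rceil$ requires no knowledge of $\tau$ or $n$. It gives the mean error $O(G^2/(\lambda MT))$ as soon as $T\ge M\tau^2$. By Theorem 5.1, the order of this threshold cannot be lowered.

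## 5. OPTIMALITY AND THE UNREGULARIZED BIAS

### 5.1. A matching lower bound

We allow the following algorithms. In each round, each agent selects one of its losses and a point. It receives the value, a sub-gradient and a proximal point with a parameter of its choice. It then sends arbitrary messages along the current edges. Computation and shared randomness are unrestricted, and the outputs lie in $\Omega$.

The only further condition is that the norms of the query points have a bound independent of $D$. Algorithm 1 satisfies it. The proof adapts the chain constructions of [4, 20, 21].

**Theorem 5.1.** Let $M\ge2$, $n\ge1$, $T\ge\tau\ge1$ and $R=G/\lambda$. There is a network satisfying Assumption 2.1 with the following property. For every algorithm as above, there is an instance of (2), with all $n_i=n$ and sufficiently large $D$, such that
$$\frac1M\sum_i\mathbb EF(\gamma_i(T))-F^*\ge2^{-19}\,\frac{G^2}\lambda\cdot\frac{\tau^2+\min\{n,T\}/M}{T^2}.$$

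*Proof.* Let the graph be complete, with $A(t)=\frac1M\mathbf 1\mathbf 1^\top$, in every $\tau$-th round. In the other rounds let it have no edges, with $A(t)=I$.

*Chains.* Fix integers $N,k\ge1$, and put $\delta=G/(128\lambda Nk^{5/2})$. A chain consists of $k$ coordinates $x_1,\dots,x_k$ of $\gamma$, the constant $x_0=2k\delta$, and the two functions
$$\psi_\nu(\gamma)=\frac G{\sqrt{2k}}\sum_{\substack{1\le r\le k\\ r\equiv\nu\ (\mathrm{mod}\ 2)}}\max\{0,\,x_{r-1}-x_r-\delta\},\qquad\nu=0,1 .$$
The terms of each sum involve disjoint coordinates, so $\psi_\nu$ is $G$-Lipschitz. Sub-gradients are chosen term by term.

Take $N$ chains. Choose the position of each of their $Nk$ coordinates independently and uniformly from its own pool of $\Pi$ positions, the pools being disjoint. Every loss will be zero or a chain function, and every chain function will have weight at least $1/(4N)$ in $F$.

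Setting all chain coordinates to $2k\delta$ and the others to zero gives a point of $\Omega$ with zero loss. Hence $F^*\le2\lambda Nk^3\delta^2$. On the other hand, telescoping shows that
$$x_k<\delta/2\quad\Longrightarrow\quad\psi_0+\psi_1\ge\frac{G\sqrt k\,\delta}{2\sqrt2}.\tag{12}$$

*Progress along a chain.* Consider a modified run in which each agent has a counter $c$ for each chain, initially $0$. At an exchange, each counter is raised to its maximum over the agents. A query to $\psi_\nu$ first increases $c$ by one if $c<k$ and $c+1\equiv\nu$. It is then answered using only the terms $r\le c$. Call $x_r$ *unknown* to an agent while $r>c$.

Fix the algorithm's randomness and all positions except that of $x_r$. While $x_r$ is unknown to an agent, its position has not been used in any answer that could have reached that agent. The agent's query or output is therefore the same for all $\Pi$ positions. The number of entries of this vector with modulus at least $\delta/2$ is bounded independently of $\Pi$. By a union bound, for large $\Pi$ the following holds with probability at least $3/4$: in every query and output, all unknown coordinates have modulus below $\delta/2$.

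On this event, every omitted term involves two coordinates that were unknown before the query, so it vanishes near the query point. By separability it changes neither the value, nor the sub-gradient, nor the proximal point. The modified run is then the true run.

Suppose that, in every modified run, at least $N/2$ chains have all their counters below $k$. Since $F\ge0$, (12) shows that each output has expected error at least
$$\frac34\cdot\frac18\cdot\frac{G\sqrt k\,\delta}{2\sqrt2}-2\lambda Nk^3\delta^2\ge2^{-13}\frac{G^2}{\lambda Nk^2}.\tag{13}$$
Some fixed choice of positions then gives at least this mean error.

*The network term.* Take $N=1$ and $k=\lfloor T/\tau\rfloor+2\le3T/\tau$. Let all losses of agent $i$ equal $\psi_{i\bmod2}$. A counter grows by at most one between exchanges, so none reaches $k$. Thus (13) applies with $Nk^2\le9T^2/\tau^2$. If $\min\{n,T\}=1$, this already proves the theorem.

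*The sampling term.* Otherwise let $N_0=\lfloor\min\{n,T\}/2\rfloor$, $N=MN_0$ and $k=\lceil2T/N_0\rceil$. Give each agent both functions of $N_0$ chains. Repeat each function $\lfloor n/(2N_0)\rfloor$ times, and let the remaining losses be zero.

A counter reaches $k$ only after $k$ queries to its chain. This happens for at most $MT/k\le N/2$ chains. Thus (13) applies with $Nk^2\le27MT^2/\min\{n,T\}$. The larger of the two bounds proves the theorem. $\square$

**Remark 5.2.** For $k=1$ we have $\psi_0=0$, and $\psi_1$ has the form (3). If $2T\le n$, give each agent $2T$ such losses, each repeated $\lfloor n/(2T)\rfloor$ times. Then (13) gives the lower bound $2^{-14}G^2/(\lambda MT)$. So (1) is also optimal for hinge losses with arbitrary features when $M\tau^2\le T\le n/2$. Outside this range we claim optimality only for the larger class.

### 5.2. The unregularized bias

Write $\gamma=(\gamma',\beta)$, where $\beta\in\mathbf R$ is the bias. Let $F^\circ$ be the objective (2) with $\|\gamma'\|^2$ in place of $\|\gamma\|^2$, and let $R$ be arbitrary. Up to the factor $M$, this is problem (22) of [19] without modification. Put $\Lambda=2R(\lambda R+G)$, which bounds the oscillation of each local objective on $\Omega$.

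**Theorem 5.3.** Let Assumption 2.1 hold, let $0<\varepsilon<\Lambda$, and put $\ell=\log_2(2M\Lambda/\varepsilon)$. Within
$$O\Big(\big(\tau+\sqrt{n/M}\big)\frac G{\sqrt{\lambda\varepsilon}}+(n+\tau\ell)\,\ell^2\Big)$$
rounds, every agent can obtain $\gamma_i\in\Omega$ with $\mathbb EF^\circ(\gamma_i)-\min_\Omega F^\circ\le\varepsilon$.

*Proof.* It suffices to reach error $O(\varepsilon)$. The function
$$H(\beta)=\min\{F^\circ(\gamma',\beta):\|\gamma'\|^2\le R^2-\beta^2\}$$
is convex on $[-R,R]$. Let $H^*$ be its minimum. We search over $\beta$ with a three-point test like that of [1]. Put $S=\lceil\log_4(\Lambda/\varepsilon)\rceil$ and $\varepsilon_s=4^{-s}\Lambda$.

*Trials.* For fixed $\beta$, the problem defining $H(\beta)$ has the form (2). A trial at level $s$ runs Algorithm 1 on it with $b=\max\{\tau,\lceil\sqrt{n/M}\rceil\}$. By Theorem 4.4 and Markov's inequality, $O(b+bG/\sqrt{\lambda\varepsilon_s})$ rounds give $F^\circ(\bar\gamma)\le H(\beta)+\varepsilon_s$ with probability at least $1/2$.

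The agents then compute a common score in $O(n+\tau\ell)$ rounds:

1. They average their outputs until each is within $\varepsilon_S/(2\lambda R+2G)$ of $\bar\gamma$.
2. Each evaluates its local objective at its output and subtracts the value at $0$.
3. They average these numbers to accuracy $\varepsilon_S/2$.
4. They forward the largest result for $\tau(\lceil\log_2M\rceil+1)$ rounds. This reaches everyone, because the product of that many matrices $A(t)$ has positive entries.

The score is within $\varepsilon_S$ of $F^\circ(\bar\gamma)-F^\circ(0)$.

A probe at level $s$ consists of $3(S-s+1)$ independent trials and returns their least score $\hat H(\beta)$. Call it *good* if some trial has error at most $\varepsilon_s$. This fails with probability at most $8^{-(S-s+1)}$. A good probe satisfies $|\hat H(\beta)+F^\circ(0)-H(\beta)|\le2\varepsilon_s$.

*The search.* Start from $J_0=[-R,R]$. Let $\beta_0<\dots<\beta_4$ denote the five equally spaced points of the current interval, including its ends. In phase $s=1,\dots,S$, perform the following test five times.

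- Probe $\beta_1,\beta_2,\beta_3$ at level $s$.
- If $\hat H(\beta_1)>\hat H(\beta_2)+4\varepsilon_s$, delete the left quarter.
- Otherwise, if $\hat H(\beta_3)>\hat H(\beta_2)+4\varepsilon_s$, delete the right quarter.

Then probe all five points of the resulting interval $J_s$. After phase $S$, output the trial with the least score overall.

*Analysis.* Suppose that all probes up to phase $s$ are good. By convexity, no minimizer of $H$ is deleted. Let $W(t)$ be the length of the interval $\{H\le H^*+t\}$. Convexity gives $W(t/4)\ge W(t)/4$. We claim that
$$W(24\varepsilon_s)\ge|J_s|/2.\tag{14}$$
This holds for $s=0$. If all five tests of phase $s$ delete a quarter, then $|J_s|\le|J_{s-1}|/4$, and (14) follows by induction.

If some test deletes nothing, then $H(\beta_1)$ and $H(\beta_3)$ are at most $H(\beta_2)+8\varepsilon_s$. Extending the two secants through $\beta_2$ gives $H^*\ge H(\beta_2)-16\varepsilon_s$. So $H\le H^*+24\varepsilon_s$ on $[\beta_1,\beta_3]$, and (14) holds again.

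The sublevel interval in (14) meets $J_s$, so it contains one of the five points of $J_s$. Every agent's final output therefore has error at most $28\varepsilon_s$, whatever happens after phase $s$. For $s=0$ this bound is trivial. Each phase has $20$ probes. Splitting according to the first phase with a bad probe, the expected error is at most
$$28\varepsilon_S+\sum_{s=1}^S28\varepsilon_{s-1}\cdot20\cdot8^{-(S-s+1)}\le588\,\varepsilon .$$
There are $O(\ell^2)$ trials, and $\sum_s(S-s+1)\varepsilon_s^{-1/2}=O(\varepsilon^{-1/2})$. This gives the stated number of rounds. $\square$

## 6. CONCLUSION

We replaced the rate $O(\ln T/T)$ of [19] by the rate (1), keeping one sample evaluation and one vector per agent and round. The new rate is optimal for Lipschitz convex losses with proximal access, and its leading term persists when the bias is not regularized.

Compared with the method of [19], the algorithm stores one extra scalar per sample and uses $M$ and, in general, an upper bound on $\tau$. The absolute constants are large and have not been optimized.
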